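# Almost sure failure of nonderivative gradient sampling with full line searches and slowly shrinking mollifiers on a convex function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kiwiel's nonderivative sampling algorithm replaces the gradients in gradient sampling by Gupal's difference estimates, with mollifier parameters $\alpha_k\downarrow0$. We give a maximum of four linear functions on $\mathbb R^3$, depending only on the Armijo parameter, that refutes its convergence theorem. The function has no stationary point. Yet with backtracking from the unit step and $\alpha_k=k^{-b}$, $0<b\le1$, the iterates converge with probability 1, from every starting point, for every sample size and all reduction factors below 1. For $b>1$ the probability of this failure lies strictly between 0 and 1. For convex functions with bounded level sets, we recover the convergence theorem when $\limsup_k\alpha_k^{1/k}$ is at most the radius reduction factor. No slower geometric rate works for all sample sizes.

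**Key words.** gradient sampling, derivative-free optimization, Steklov averages, Armijo line search, counterexample

**AMS subject classifications.** 65K10, 90C25, 90C56

## 1. Introduction

The gradient sampling (GS) algorithm [BLO05, Kiw07] obtains a search direction from the shortest vector in the convex hull of gradients sampled near the current iterate. When this vector is small, it multiplies the sampling radius by a factor $\mu<1$. Kiwiel's nonderivative sampling (NS) algorithm [Kiw09] does the same with Gupal's estimates [Gup77], which are randomly placed coordinate differences of width $\alpha_k$. According to [Kiw09, Theorem 3.8], for any sequence $\alpha_k\downarrow0$, almost surely either the objective values tend to $-\infty$ or all cluster points are Clarke stationary.

We determine how much of this statement survives for convex objectives. Our example is

$$
f(x):=\rho(x_2-x_3)+\max\{2s,\,-s,\,16r,\,-16r\},\qquad s:=8x_1+x_2-x_3,\quad r:=x_2+x_3,\tag{1.1}
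$$

where $0<\rho\le\beta/32$ and $\beta$ is the Armijo parameter. This function decreases linearly along the valley $V:=\{s=r=0\}$, and GS drives it to $-\infty$ almost surely [Kiw07, Theorem 3.3].

Suppose NS backtracks from the unit step and uses $\alpha_k=k^{-b}$. For $0<b\le1$ we show that it converges to a point of $V$ with probability 1, wherever it starts. For $b>1$ this happens with a probability strictly between 0 and 1 (Theorem 3.7). There is a second threshold at the geometric rate $\mu$. If $\limsup_k\alpha_k^{1/k}\le\mu$, then NS almost surely minimizes any convex function with bounded level sets. If $\liminf_k\alpha_k^{1/k}>\mu$ and the sample size is large, it can fail on such a function (Theorems 4.2 and 4.3).

Spurious reductions of the sampling radius do not by themselves cause this failure. Each line search starts with a long step, so one direction close to the valley direction would give a fixed decrease. In our example such directions become impossible near $V$. There every estimate has a nonnegative first entry, whereas descent along $V$ requires $x_1$ to grow. The remaining directions pull the iterates toward $V$ faster than the mollifier shrinks. Much of the proof consists in showing that almost every run is eventually caught in this way.

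The closest earlier example is that of Asl and Overton [AsO20]. They show that the gradient method with an Armijo–Wolfe search stalls in a valley whose slope is small relative to the Armijo parameter. We borrow this gently sloping valley, and the truncation used in section 4.1. Their failure is the kind that sampling was designed to prevent. Huang and Zhang [HuZ26] prove that probabilistic direct search with too few directions fails with positive probability, because its trial steps are summable. Ours are not.

Burke et al. [BCLOS20] observed that the GS proofs require continuous differentiability on an open set of full measure. The function (1.1) has this property, so the difficulty here is a different one (Remark 3.8). Hare and Nutini [HaN13] apply Gupal's estimates to the individual smooth pieces of a max function, and our example does not concern their method. Our positive result uses a device of Lee, Sidford and Vempala [LSV18].

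Section 2 recalls the algorithm and gives three general lemmas. Section 3 analyzes the example. Section 4 treats bounded level sets and faster mollifier sequences.

## 2. The NS algorithm

Throughout, $f:\mathbb R^n\to\mathbb R$ is convex, so its stationary points are its minimizers. We write $|\cdot|$ for the Euclidean norm and $B(x,\epsilon)$ for the closed ball. Let $\mathbb B_\infty:=[-1/2,1/2]^n$ and $Z:=(\mathbb B_\infty)^n$. For $\zeta\in\mathbb B_\infty$, put

$$
\gamma_i(y,\alpha,\zeta):=\frac{f(y+\alpha\hat\zeta+\alpha e_i/2)-f(y+\alpha\hat\zeta-\alpha e_i/2)}{\alpha},\qquad \hat\zeta:=\zeta-\zeta_ie_i .
$$

For $z=(\zeta^1,\dots,\zeta^n)\in Z$, Gupal's estimate $\gamma(y,\alpha,z)$ has entries $\gamma_i(y,\alpha,\zeta^i)$. Its range

$$
\Gamma(y,\alpha):=\{\gamma(y,\alpha,z):z\in Z\}=\Gamma_1\times\dots\times\Gamma_n
$$

is a product of compact intervals. By the mean value theorem, each $\gamma_i$ is the $i$th entry of a subgradient at some point of the cube $y+\alpha\mathbb B_\infty$. By Fubini's theorem, the mean of $\gamma(y,\alpha,\cdot)$ is the average of $\nabla f$ over this cube.

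We state the method with the zero optimality tolerances of [Kiw09, Theorem 3.8], so it never terminates.

**Algorithm 2.1** (NS algorithm). The data are $x^1\in\mathbb R^n$, numbers $\epsilon_1,\nu_1>0$ and $\beta,\kappa,\underline t,\mu,\theta\in(0,1)$, an integer $m\ge n+1$, and a deterministic sequence $\alpha_k\downarrow0$ in $(0,1]$. Iteration $k$ is as follows.

*Step 1* (sampling). Draw $m$ independent pairs $(y,z)$ uniformly from $B(x^k,\epsilon_k)\times Z$. Let $g^k$ be the shortest vector in the convex hull of the $m$ estimates $\gamma(y,\alpha_k,z)$.

*Step 2* (reduction). If $|g^k|\le\nu_k$, end the iteration with $\epsilon_{k+1}:=\mu\epsilon_k$, $\nu_{k+1}:=\theta\nu_k$, $t_k:=0$ and $x^{k+1}:=x^k$. Such an iteration is called a *reduction*.

*Step 3* (line search). Otherwise keep $\epsilon_k$ and $\nu_k$, and let $d^k:=-g^k/|g^k|$. Starting from some $t^k_{\rm ini}\ge t^k_{\min}$, try $t=t^k_{\rm ini},\kappa t^k_{\rm ini},\dots$ while $t\ge t^k_{\min}$. Let $t_k$ be the first trial with

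$$
f(x^k+td^k)\le f(x^k)-\beta t|g^k|,\tag{2.1}
$$

or $0$ if there is none. Put $x^{k+1}:=x^k+t_kd^k$.

Here $t^k_{\min}$ is either $\min\{\underline t,\kappa\epsilon_k/3\}$ or, as in [Kiw09, section 4.2], $\min\{\underline t,\kappa\epsilon_k/3,|g^k|\}$. The initial step may be any measurable function of what the algorithm has observed. We say that the line searches are *full* if, for some constant $\tau>0$,

$$
\tau\min\{1,|g^k|\}\le t^k_{\rm ini}\le1/\tau .
$$

This covers $t^k_{\rm ini}=1$ and, for Lipschitz $f$, the choice $t^k_{\rm ini}=|g^k|$.

If Step 3 is reached and (2.1) holds on $(0,\ell]$ with $\ell\ge\epsilon_k/3$, then every rejected trial $t$ has $\kappa t>\kappa\ell\ge t^k_{\min}$. Hence

$$
t_k\ge\min\{t^k_{\rm ini},\kappa\ell\}.\tag{2.2}
$$

Let $\mathbb P_k$ and $\mathbb E_k$ denote probability and expectation conditional on the iterations before $k$. We use Lévy's zero–one law, the conditional Borel–Cantelli lemma and Azuma's inequality [Wil91]. The last of these has the following consequence. For each $\eta>0$ there is $J=J(\eta)\ge0$ such that, for any events $A_i$ determined by iterations $1,\dots,i$,

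$$
\mathbb P_k\Big(\sum_{i=k}^{k+j-1}\big(1_{A_i}-\mathbb P_i(A_i)\big)\ge-\eta j-J\ \text{ for all }j\ge1\Big)\ge\frac12 .\tag{2.3}
$$

Indeed, the $j$th inequality fails with probability at most $e^{-\eta J-\eta^2j/2}$. The same bound shows that these sums are almost surely $o(j)$.

The first lemma is a variant of [Kiw09, Lemma 3.4].

**Lemma 2.2.** *Given $\eta,L>0$, there are $\delta\in(0,1/20]$ and $p>0$, depending only on $\eta,L,n$, with the following property. Let $|y'-y|\le\delta\alpha$, let $\bar z\in Z$, and let $f$ be $L$-Lipschitz on $[y,y']+\alpha\mathbb B_\infty$. A uniform $z\in Z$ satisfies $|z-\bar z|\le\delta$ with probability at least $p$, and then $|\gamma(y',\alpha,z)-\gamma(y,\alpha,\bar z)|\le\eta$.*

*Proof.* Each evaluation point moves by at most $2\delta\alpha$, so each entry changes by at most $4L\delta$. Choose $\delta$ accordingly. The volume of $Z\cap B(\bar z,\delta)$ is bounded below uniformly in $\bar z$. $\square$

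The next lemma bounds the chance of a spuriously short $g^k$. The use of the Laplacian in part (ii) comes from [LSV18, Lemmas 9 and 10].

**Lemma 2.3.** *Suppose $|u|=1$, $\sigma>0$, and all subgradients $v$ of $f$ on $B(x^k,\epsilon_k+\sqrt n\alpha_k)$ satisfy $|v|\le L$ and $\langle v,u\rangle\ge2\sigma$. There are $p,C>0$, depending only on $L,\sigma,m,n$, such that*

(i) $\mathbb P_k(|g^k|\ge\sigma)\ge p$;

(ii) $\mathbb P_k(|g^k|<\sigma)\le C\alpha_k/\epsilon_k$.

*Proof.* Write $x,\epsilon,\alpha$ for $x^k,\epsilon_k,\alpha_k$. We have $|g^k|\ge\sigma$ whenever all $m$ estimates lie within $\sigma$ of the halfspace $\{v:\langle v,u\rangle\ge2\sigma\}$.

(i) For each sample point $y$, the mean of $\gamma(y,\alpha,\cdot)$ belongs to this halfspace and to $\Gamma(y,\alpha)$. Apply Lemma 2.2 with $y'=y$ and $\eta=\sigma$ to each sample.

(ii) We may assume $\alpha\le\epsilon$. Let $y$ be uniform in $B:=B(x,\epsilon)$, let $|h|\le\sqrt n\alpha/2$, and put $B':=B(x,\epsilon+|h|)$. For smooth convex $f$, the bound $\|\nabla^2f\|\le\Delta f$ and the divergence theorem give

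$$
\mathbb E|\nabla f(y+h)-\nabla f(y)|\le\frac{|h|}{\operatorname{vol}B}\int_{B'}\Delta f\le\frac{|h|\,L\operatorname{area}(\partial B')}{\operatorname{vol}B}\le C'\frac\alpha\epsilon ,
$$

where $C'$ depends only on $L$ and $n$. Mollification extends the resulting bound to nonsmooth $f$. Almost surely $\gamma_i$ is an average of $\partial_if(y+h)$ over a segment of such shifts $h$, chosen independently of $y$. Therefore $\mathbb E|\gamma(y,\alpha,z)-\nabla f(y)|\le nC'\alpha/\epsilon$. Markov's inequality and a union bound finish the proof. $\square$

The following part of the analysis in [Kiw09] remains valid. We adapt its argument to arbitrary convex functions.

**Lemma 2.4.** *With probability 1, either $f(x^k)\to-\infty$ or there are infinitely many reductions.*

*Proof.* Fix one of the countably many possible values $(\epsilon,\nu)$ of $(\epsilon_k,\nu_k)$, and a point $\bar x$. Let $G$ be the closed convex hull of the gradients of $f$ in the open ball of radius $\epsilon/2$ about $\bar x$. It contains all subgradients in that ball [Roc70, Theorem 25.6].

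Given $\eta>0$, Carathéodory's theorem provides $m$ points of differentiability $y^l$ in the ball whose gradients have a convex combination of norm at most $\operatorname{dist}(0,G)+\eta$. By upper semicontinuity of $\partial f$, we have $|\gamma(y,\alpha,z)-\nabla f(y^l)|\le\eta$ for all $z$ when $y$ is near $y^l$ and $\alpha$ is small. Thus, if $k$ is large, $|x^k-\bar x|<\epsilon/6$ and $(\epsilon_k,\nu_k)=(\epsilon,\nu)$, then with conditional probability bounded below,

$$
\operatorname{dist}(g^k,G)\le\eta,\qquad |g^k|\le\operatorname{dist}(0,G)+2\eta .
$$

For small $\eta$, this forces $g^k$ to be close to the shortest vector $g^*$ of $G$. If $g^*=0$, a reduction follows. Otherwise $\langle v,g^*\rangle\ge|g^*|^2>0$ on $G$, so $\langle v,g^k\rangle\ge\beta|g^k|^2$ on $G$, and (2.1) holds on $(0,\epsilon/3]$. In either case the iteration is a reduction or has $t_k\ge\min\{\underline t,\kappa\epsilon/3,\nu\}$.

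Cover $\mathbb R^n$ by countably many open balls of radius $\epsilon/6$. Suppose $f(x^k)$ is bounded below and $(\epsilon_k,\nu_k)=(\epsilon,\nu)$ eventually. Then (2.1) gives $\sum_kt_k<\infty$. So $x^k$ eventually stays in one of the balls, while iterations of the kind just described occur only finitely often. By the conditional Borel–Cantelli lemma, this has probability 0. $\square$

## 3. Nonconvergence analysis

In this section $n=3$ and $f$ is given by (1.1), with $0<\rho\le\beta/32$. Its four pieces have gradients

$$
\begin{aligned}
a^1&=(16,\ 2+\rho,\ -2-\rho), & a^2&=(-8,\ -1+\rho,\ 1-\rho),\\
a^3&=(0,\ 16+\rho,\ 16-\rho), & a^4&=(0,\ -16+\rho,\ -16-\rho).
\end{aligned}
$$

The valley $V$ is spanned by $w:=(1,-4,4)$, and

$$
\langle a^j,w\rangle=-8\rho\quad\text{for all }j.\tag{3.1}
$$

Hence $f$ has no stationary point.

Call $S_j:=\{x:f(x)=\langle a^j,x\rangle\}$ a *sector*. The pairs $\{S_1,S_2\}$ and $\{S_3,S_4\}$ are *opposite*, and the other pairs are *adjacent*. Let $D(x):=\operatorname{dist}(x,V)$.

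The vectors $\nabla s$ and $\nabla r$ are orthogonal, with lengths $\sqrt{66}$ and $\sqrt2$. In the plane $V^\perp$, the half-angles of $S_1$ and $S_2$ therefore have tangents $\sqrt{33}/8$ and $\sqrt{33}/16$. The narrowest sector is $S_2$, and its half-angle $\varphi$ satisfies $\sin\varphi=\sqrt{33}/17>1/3$. Opposite sectors are separated by an angle of at least $2\varphi$. So any $x$ is at distance at least $D(x)\sin\varphi$ from one member of each opposite pair. Fix $\omega\in(1/3,\sin\varphi)$ and put $\lambda:=1/(3\omega)<1$. Then

$$
0<\ell\le\omega D(x)\ \Longrightarrow\ B(x,\ell)\text{ meets only one sector or two adjacent ones.}\tag{3.2}
$$

For each adjacent pair, either the second or the third entries of the two gradients have the same sign and modulus at least $1-\rho$. Consequently,

$$
|v|\ge3/4\quad\text{if }v_2,v_3\text{ lie between the corresponding entries of two adjacent gradients.}\tag{3.3}
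$$

We measure the height above the valley by

$$
H(x):=f(x)+8\rho x_1=\max\{2s,-s,16|r|\}+\rho s .
$$

This is a positively homogeneous function of $(s,r)$, positive away from zero. Thus $c_1D\le H\le c_2D$ for some $c_1,c_2>0$. Write $H_k:=H(x^k)$ and $D_k:=D(x^k)$. Unless we say otherwise, constants may depend on the data of the algorithm, but not on $k$ or on the samples.

We first describe the range of the estimates. Part (iv) creates the trap, and the other parts supply the directions that lead into it.

**Lemma 3.1.** *Let $y\in\mathbb R^3$, $\alpha>0$ and $\Gamma(y,\alpha)=\Gamma_1\times\Gamma_2\times\Gamma_3$.*

(i) *Every $v\in\partial f(y)$ has $v_2\in\Gamma_2$ and $v_3\in\Gamma_3$.*

(ii) *If $y\in S_3\cup S_4$, there is $\bar\zeta\in\mathbb B_\infty$ such that $\gamma_1(y',\alpha,\zeta)=0$ whenever $|y'-y|\le\alpha/20$ and $|\zeta-\bar\zeta|\le1/20$.*

(iii) *Either $0\in\Gamma_1$, or $v_1\in\Gamma_1$ for every $v\in\partial f(y)$.*

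(iv) *If $s(y)\ge-\alpha/3$, then $\Gamma_1\subset[0,\infty)$.*

*Proof.* By homogeneity we may take $\alpha=1$.

(i) By (3.1), a difference of two values of $f$ is unchanged when both points are translated by the same multiple of $w$. The choices $\zeta=\pm(1/8,0,1/2)=\pm(e_2/2+w/8)$ therefore give $\gamma_2=f(y+e_2)-f(y)$ and $\gamma_2=f(y)-f(y-e_2)$. By convexity, $v_2$ lies between these numbers. For $v_3$, use $\zeta=\pm(-1/8,1/2,0)=\pm(e_3/2-w/8)$.

For the other parts, let $s:=s(y)$, $r:=r(y)$ and $\psi(u):=\max\{2u,-u\}$. With $s':=s+\zeta_2-\zeta_3$ and $r':=r+\zeta_2+\zeta_3$, we have

$$
\gamma_1(y,1,\zeta)=\max\{\psi(s'+4),16|r'|\}-\max\{\psi(s'-4),16|r'|\}.\tag{3.4}
$$

(ii) Take $\bar\zeta_2=\bar\zeta_3=\pm1/2$, with the sign chosen so that $|r'|=|r|+1$. Then $s'=s$. Since $16|r|\ge\psi(s)$, we get $16|r'|\ge\psi(s\pm4)+8$. The allowed perturbations move each evaluation point by at most $1/10$. This changes the margin by at most $(16\sqrt2+2\sqrt{66})/10<8$, so the two maxima in (3.4) remain equal.

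(iii) If $|s|\le4$, the same $\bar\zeta$ gives $16|r'|\ge16\ge\psi(s\pm4)$, so $0\in\Gamma_1$. In view of (ii), it remains to consider $|s|>4$ and $16|r|<\psi(s)$. Choose $\zeta_2=\zeta_3$ so that $|r'|=\max\{|r|-1,0\}$. Then

$$
16|r'|\le\max\{\psi(s)-16,0\}\le\psi(s\pm4).
$$

Thus $\gamma_1=\psi(s+4)-\psi(s-4)$. This equals $16$ for $s>4$ and $-8$ for $s<-4$, which is the first entry of $\nabla f(y)$.

(iv) Here $s'\ge-4/3$, so $\psi(s'+4)=2s'+8\ge\max\{2s'-8,\,4-s'\}=\psi(s'-4)$. Now use (3.4). $\square$

Although $f(x^k)$ never increases, $H_k$ can. The next lemma limits when this happens.

**Lemma 3.2.** (i) *If $|g^k|\ge1/2$, then $H_{k+1}\le H_k-\beta t_k/4$.*

(ii) *If $D_k+\epsilon_k\le\alpha_k/25$, then $g^k_1\ge0$, $x^{k+1}_1\le x^k_1$ and $H_{k+1}\le H_k$.*

(iii) *If $\omega D_k\ge\epsilon_k+\alpha_k$, then $|g^k|\ge3/4$ and $H_{k+1}\le H_k$.*

(iv) *There is $C_1$ such that $\mathbb P_k(H_{k+1}>H_k)\le C_1\alpha_k/\epsilon_k$.*

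(v) *With full line searches, there is a constant $\bar H$ such that $H_k\le\bar H$ for all $k$.*

*Proof.* When $t_k>0$, (2.1) gives

$$
H_{k+1}-H_k\le-t_k\big(\beta|g^k|+8\rho\,g^k_1/|g^k|\big).\tag{3.5}
$$

(i) This follows from (3.5) and $8\rho\le\beta/4$.

(ii) Every sample point has $|s(y)|\le\sqrt{66}\,\alpha_k/25<\alpha_k/3$. Apply Lemma 3.1(iv) and (3.5).

(iii) All sampling cubes lie in $B(x^k,\epsilon_k+\alpha_k)$. By (3.2), every estimate lies entrywise between the same two adjacent gradients, and so does $g^k$. Apply (3.3) and (i).

(iv) The sector boundaries are four half-planes. With probability at least $1-C_1\alpha_k/\epsilon_k$, no sample point is within $\alpha_k$ of them. The set of estimates is then $\{a^j:j\in I\}$ for some $I$. We show that $H$ cannot increase in this case.

If $I$ contains no opposite pair, use (3.3) and (i). If $2\notin I$, then $g^k_1\ge0$ and (3.5) applies. Otherwise $I\supset\{1,2\}$ or $I\supset\{2,3,4\}$. The hull of the estimates then contains $a^2$ and

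$$
a^*:=(0,\rho,-\rho)=(a^1+2a^2)/3=(a^3+a^4)/2 .
$$

It therefore contains $a^*+(\rho/33)(a^2-a^*)=-8\rho w/33$, which is the shortest vector of the whole plane (3.1). Hence any step is parallel to $w$ and leaves $H$ unchanged.

(v) By (iii), an increase requires $D_k<(\epsilon_1+1)/\omega$. By (3.5), its size is at most $8\rho/\tau$. $\square$

When the sampling ball reaches across the valley, a single inaccurate estimate can trigger a reduction. This is why the next bound is linear in $\alpha_k/\epsilon_k$.

**Lemma 3.3.** *There is $p_0\in(0,1)$, depending only on $\rho$, such that $D_k\le\lambda\epsilon_k$ implies*

$$
\mathbb P_k(g^k=0)\ge p_0^3\min\{1,\alpha_k/\epsilon_k\}.
$$

*If also $\epsilon_k\le\alpha_k$, then $\mathbb P_k(g^k=0)\ge1-3(1-p_0)^m$.*

*Proof.* Let $a^0:=(0,2+\rho,16-\rho)$ and $S_0:=S_1\cap S_3$. The vectors $a^0,a^3,a^4$ form a nondegenerate triangle in the plane $\{v_1=0\}$, and

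$$
\frac\rho7\,a^0+\Big(\frac12-\frac{25\rho}{224}\Big)a^3+\Big(\frac12-\frac\rho{32}\Big)a^4=0 .
$$

The weights are positive and sum to 1. Say that an estimate has *type* $j\in\{0,3,4\}$ if its first entry is zero and it lies within $\eta$ of $a^j$. For small $\eta>0$, the presence of all three types forces $g^k=0$.

Let $y\in S_j$. By Lemma 3.1(i)–(ii), $a^j=\gamma(y,\alpha_k,\bar z)$ for some $\bar z$ whose first block is $\bar\zeta$. For $j=0$ this uses $a^0_2=a^1_2$ and $a^0_3=a^3_3$. By Lemmas 2.2 and 3.1(ii), any sample point within $\delta\alpha_k$ of $S_j$ yields type $j$ with probability bounded below.

The ball $B(x^k,\epsilon_k)$ contains a ball of radius $(1-\lambda)\epsilon_k$ centered on $V$. Each of $S_3$ and $S_4$ fills a fixed fraction of this smaller ball. The $\delta\alpha_k$-neighborhood of the half-plane $S_0$ fills a fraction that is at least a constant times $\min\{1,\alpha_k/\epsilon_k\}$. So, for a suitable $p_0$, one estimate has types 3, 4 and 0 with probabilities at least $p_0$, $p_0$ and $p_0\min\{1,\alpha_k/\epsilon_k\}$, respectively. The first claim follows by considering three samples, and the second by a union bound. $\square$

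In all other positions there is a fixed chance of moving toward the valley, whatever the ratio $\alpha_k/\epsilon_k$.

**Lemma 3.4.** *Suppose the line searches are full. There are $p_1,c_3>0$ such that, if $D_k>\lambda\epsilon_k$, the following event has $\mathbb P_k$-probability at least $p_1$: $|g^k|\ge1/2$, and either iteration $k$ is a reduction or*

$$
H_{k+1}\le H_k-c_3\min\{D_k,\epsilon_k+\alpha_k\}.\tag{3.6}
$$

*Proof.* Let $I$ be a single index or an adjacent pair. Let $g^I$ be the shortest vector of $\operatorname{co}\{a^j:j\in I\}$, and $\hat g^I$ that of $\operatorname{co}\{(0,a^j_2,a^j_3):j\in I\}$. Both have norm at least $3/4$ by (3.3), and both satisfy $\langle a^j,g\rangle\ge|g|^2$ for $j\in I$. Hence there is $\eta>0$, common to all $I$, such that every $g$ within $\eta$ of $g^I$ or $\hat g^I$ satisfies

$$
|g|\ge1/2,\qquad\langle a^j,g\rangle\ge\beta|g|^2\quad(j\in I).\tag{3.7}
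$$

Take $\delta$ from Lemma 2.2 for this $\eta$. Write $x,\epsilon,\alpha$ for $x^k,\epsilon_k,\alpha_k$, and put

$$
\ell:=\min\{\omega D_k,\ \epsilon/3+\delta\alpha/2\}\ge\epsilon/3 .
$$

Let $I$ index the sectors meeting $B(x,\ell)$. By (3.2), it is a singleton or an adjacent pair. We claim that $g^k$ satisfies (3.7) with probability bounded below.

The sectors are convex cones with nonempty interior. So there is a constant $\sigma\in(0,1/4]$ such that $S_j\cap B(y,\epsilon/2)$ contains a ball of radius $2\sigma\epsilon$ whenever $y\in S_j$.

First suppose $\alpha\le\sigma\epsilon$. Then $\ell<\epsilon/2$, so $S_j\cap B(x,\epsilon)$ contains a ball of radius $2\sigma\epsilon$ for each $j\in I$. A sample point in the concentric ball of radius $\sigma\epsilon$ returns exactly $a^j$. Thus $g^k=g^I$ with probability at least $\sigma^{3m}$.

Next suppose $\alpha>\sigma\epsilon$. Since $B(x,\ell)$ is connected, it contains a point $y$ lying in every $S_j$, $j\in I$. By Lemma 3.1(i) and (iii), $\Gamma(y,\alpha)$ contains $g^I$ or $\hat g^I$. Choose $y'\in B(x,\epsilon/3)$ with $|y'-y|\le\delta\alpha/2$. Then

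$$
B(y',\delta\sigma\epsilon/2)\subset B(x,\epsilon)\cap B(y,\delta\alpha).
$$

By Lemma 2.2, with probability bounded below all $m$ estimates lie within $\eta$ of that vector of $\Gamma(y,\alpha)$. So does $g^k$, which proves the claim.

Now let (3.7) hold for $g^k$, and suppose Step 3 is reached. For $t\le\ell$, the point $x+td^k$ lies in some $S_j$ with $j\in I$. Therefore

$$
f(x+td^k)-f(x)\le t\langle a^j,d^k\rangle\le-\beta t|g^k| .
$$

By (2.2), $t_k\ge\min\{\tau/2,\kappa\ell\}$. Since $\ell\le\epsilon_1+1$, this is at least a constant times $\ell$. Lemma 3.2(i) gives (3.6). $\square$

From now on we assume that the mollifier parameters do not drop abruptly:

$$
\alpha_{2k}\ge\chi\alpha_k\quad\text{for all }k\text{ and some }\chi\in(0,1).\tag{3.8}
$$

Every sequence $k^{-b}$, $b>0$, satisfies this. With $b_0:=\log_2(1/\chi)$, monotonicity gives

$$
\alpha_{k+j}\ge\alpha_{(1+j)k}\ge\chi(1+j)^{-b_0}\alpha_k .\tag{3.9}
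$$

Put $U_k:=H_k+\epsilon_k$, and define the failure event

$$
\mathcal T:=\{\,x^k\text{ converges to a point of }V,\ \ \epsilon_k\to0,\ \ \nu_k\to0\,\}.
$$

**Lemma 3.5.** *Suppose the line searches are full and (3.8) holds. For each $M\ge1$ there are $k_M$ and $p_M>0$ such that $\mathbb P_k(\mathcal T)\ge p_M$ whenever $k\ge k_M$, $\nu_k<1/2$ and $U_k\le M\alpha_k$.*

*Proof.* (i) We first find $p,q\in(0,1)$ such that the event $A_i:=\{U_{i+1}\le qU_i\}$ satisfies

$$
\mathbb P_i(A_i)\ge p\quad\text{whenever }\nu_i<1/2\text{ and }U_i\le M\alpha_i/\chi .\tag{3.10}
$$

If $D_i\le\lambda\epsilon_i$, then $U_i\le(c_2+1)\epsilon_i$. A reduction lowers $U_i$ by $(1-\mu)\epsilon_i$, and by Lemma 3.3 it has probability at least $p_0^3\chi/M$.

If $D_i>\lambda\epsilon_i$, then $U_i\le(c_2+1/\lambda)D_i$. So $\min\{D_i,\epsilon_i+\alpha_i\}$ is at least a constant times $U_i$. The event of Lemma 3.4 is not a reduction, because $\nu_i<1/2$. It therefore lowers $U_i$ by a fixed fraction.

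(ii) By Lemma 3.2(ii), there is $\delta_0\in(0,1)$ such that

$$
U_i\le\delta_0\alpha_i\ \Longrightarrow\ U_{i+1}\le U_i\ \text{ and }\ x^{i+1}_1\le x^i_1 .\tag{3.11}
$$

Take $J:=J(p/2)$ in (2.3). Choose $\delta_1>0$ so that $\delta_1q^{pj/2-J}\le\delta_0\chi(1+j)^{-b_0}$ for all $j\ge0$. Suppose $\nu_k<1/2$ and $U_k\le\delta_1\alpha_k$. We claim that on the event in (2.3),

$$
U_{k+j}\le q^{pj/2-J}U_k\le\delta_0\alpha_{k+j}\quad\text{for all }j\ge0 .
$$

The second inequality follows from (3.9), and the first is clear for $j=0$. Suppose both hold before step $j$. Then (3.10) and (3.11) apply at iterations $k,\dots,k+j-1$. So $U$ has not increased, and at least $pj/2-J$ of the events $A_i$ have occurred. This completes the induction.

On this event $H_i\to0$ and $\epsilon_i\to0$. Hence $s(x^i)$, $r(x^i)$ and $\nu_i$ tend to zero. The sequence $x^i_1$, $i\ge k$, is nonincreasing by (3.11). It is bounded below because $8\rho x^i_1=H_i-f(x^i)\ge-f(x^1)$. Since $x_1,s,r$ determine $x$, the event $\mathcal T$ occurs. Thus $\mathbb P_k(\mathcal T)\ge1/2$.

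(iii) In general, choose an integer $k_M$ with $q^{k_M}M\le\chi\delta_1$. For $k\ge k_M$ and $j\le k_M$ we have $\alpha_{k+j}\ge\chi\alpha_k$. By (3.10), the events $A_k,\dots,A_{k+k_M-1}$ all occur with probability at least $p^{k_M}$. Then $U_{k+k_M}\le\delta_1\alpha_{k+k_M}$, and part (ii) applies. $\square$

It remains to show that the sampling radius catches up with the mollifier parameter. For this we bound the waiting time between reductions.

**Lemma 3.6.** *Suppose the line searches are full. There are $K_0\ge1$ and $C_0$ with the following property. If $\epsilon_k\ge K_0\alpha_k$, and $k'\in[k,\infty]$ is the first reduction from iteration $k$ on, then*

$$
\mathbb E_k\sum_{i=k}^{k'}\min\{\epsilon_k,\ \alpha_i/\epsilon_k\}\le C_0 .
$$

*Proof.* Let $\epsilon:=\epsilon_k$ and $\Lambda:=2c_2/\omega$. For a constant $Q\ge1$ chosen below, define

$$
Y_i:=Q+H_i+\min\{H_i/\epsilon,\Lambda\}\quad(k\le i\le k'),\qquad Y_i:=0\quad(i>k').
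$$

Let $k\le i\le k'$, so that $\epsilon_i=\epsilon\ge K_0\alpha_i$. A reduction lowers $Y_i$ by at least $Q$. An increase of $Y$ requires an increase of $H$. By Lemma 3.2(iv)–(v),

$$
\mathbb E_i\max\{Y_{i+1}-Y_i,0\}\le C_2\alpha_i/\epsilon,\qquad C_2:=C_1(\bar H+\Lambda).
$$

By Lemma 3.2(iii), no increase is possible when $H_i>\Lambda\epsilon$. We bound the drift $\mathbb E_i(Y_{i+1}-Y_i)$ in three cases.

(a) Suppose $D_i\le\lambda\epsilon$. By Lemma 3.3, the drift is at most $(C_2-Qp_0^3)\alpha_i/\epsilon$. Choose $Q$ so that this is at most $-\alpha_i/\epsilon$.

(b) Suppose $D_i>\lambda\epsilon$ and $H_i\le\Lambda\epsilon$. By Lemma 3.4, with probability at least $p_1$ there is a reduction or $H$ falls by at least $c_3\lambda\epsilon$. Then $Y$ falls by at least $c_4:=\min\{1,c_3\lambda\}$. Choose $K_0$ so that $C_2/K_0\le p_1c_4/2$. The drift is then at most $-p_1c_4/2$.

(c) Suppose $D_i>\lambda\epsilon$ and $H_i>\Lambda\epsilon$. By the same lemma, the drift is at most $-p_1\min\{1,c_3\lambda\epsilon\}$.

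Since $\epsilon\le\epsilon_1$, there is $c>0$ such that the drift is at most $-c\min\{\epsilon,\alpha_i/\epsilon\}$ in every case. Sum over $i$, using $Y_i\ge0$ and $Y_k\le Q+\bar H+\Lambda$. $\square$

We can now prove the main result.

**Theorem 3.7.** *Let $f$ be given by (1.1) with $0<\rho\le\beta/32$. Run Algorithm 2.1 from any $x^1\in\mathbb R^3$, with full line searches and a mollifier sequence satisfying (3.8). The other parameters are arbitrary.*

(i) *If $\inf_kk\alpha_k>0$, then $\mathbb P(\mathcal T)=1$. Thus with probability 1 the iterates converge to a nonstationary point, while $\epsilon_k\downarrow0$ and $\nu_k\downarrow0$.*

(ii) *In all cases $\mathbb P(\mathcal T)>0$.*

(iii) *If $\sum_k\alpha_k<\infty$, then $f(x^k)\to-\infty$ with positive probability, so $\mathbb P(\mathcal T)<1$.*

*In particular, for $\alpha_k=k^{-b}$ with $b>0$, we have $\mathbb P(\mathcal T)=1$ if and only if $b\le1$.*

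*Proof.* (i) Let $a:=\inf_kk\alpha_k$. If $\epsilon_k$ is eventually constant, then for some $k$ the hypothesis of Lemma 3.6 holds and the sum there is infinite. This has probability 0. Hence $\epsilon_k\to0$ and $\nu_k\to0$ almost surely.

Choose $K\ge K_0$ and $\epsilon_*>0$ so that $\epsilon_k\le\epsilon_*$ implies $\nu_k<1/2$, and

$$
\frac{C_0}{(1-\mu)a}\Big(\frac1K+\frac{\epsilon_*}\chi\Big)\le\frac12 .
$$

Call iteration $i$ *critical* if it is a reduction with $\nu_i<1/2$ and $\epsilon_{i+1}\le K\alpha_i/\chi$. At such an iteration $|g^i|<1/2$, so Lemma 3.2(iii) gives $\omega D_i<\epsilon_i+\alpha_i$. Also $H_{i+1}=H_i$, $\epsilon_i=\epsilon_{i+1}/\mu$ and $\alpha_i\le\alpha_{i+1}/\chi$. Therefore $U_{i+1}\le M\alpha_{i+1}$ for a constant $M\ge1$. By Lemma 3.5,

$$
\mathbb P_{i+1}(\mathcal T)\ge p_M\quad\text{after every critical iteration }i\ge k_M .\tag{3.12}
$$

Now suppose $k\ge k_M$ and $K\alpha_k\le\epsilon_k\le\epsilon_*$. Consider a possible later radius $\epsilon=\mu^j\epsilon_k\ge K\alpha_k$. Apply Lemma 3.6 at the first iteration from $k$ on that has this radius. It shows that the expected number of $i\in[k,2k]$ with $\epsilon_i=\epsilon$ is at most $C_0(1/\epsilon+\epsilon/\alpha_{2k})$. Summing two geometric series gives

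$$
\mathbb E_k\,\#\{i\in[k,2k]:\epsilon_i\ge K\alpha_k\}\le\frac{C_0}{1-\mu}\Big(\frac1{K\alpha_k}+\frac{\epsilon_*}{\chi\alpha_k}\Big)\le\frac k2 .
$$

By Markov's inequality, $\epsilon_{2k}<K\alpha_k$ with conditional probability at least $1/2$. In that case some reduction $i\in[k,2k)$ has $\epsilon_{i+1}<K\alpha_k\le K\alpha_i/\chi$, and so is critical. Conditioning on the first such $i$, we obtain from (3.12)

$$
\mathbb P_k(\mathcal T)\ge p_M/2 .\tag{3.13}
$$

Consider a run with $\epsilon_k\to0$. If $\epsilon_k\ge K\alpha_k$ infinitely often, then (3.13) holds infinitely often. Otherwise every sufficiently late reduction is critical, and (3.12) holds infinitely often. Hence $\limsup_k\mathbb P_k(\mathcal T)>0$ almost surely. Lévy's zero–one law says that $\mathbb P_k(\mathcal T)\to1_{\mathcal T}$ almost surely, so $\mathbb P(\mathcal T)=1$.

(ii) Prescribe the outcome of iteration $k$ to be a reduction if $D_k\le\lambda\epsilon_k$, and the event of Lemma 3.4 otherwise. By Lemmas 3.3 and 3.4, any finite number of initial iterations follow this prescription with positive probability.

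Along such a run, each iteration is a reduction or lowers $H$ by at least $c_3\lambda\epsilon_k$. So $\nu_k<1/2$ after a bounded number of iterations. From then on, reductions occur exactly when $D_k\le\lambda\epsilon_k$. After another bounded number of iterations such a reduction occurs, and afterwards $H_k\le c_2\epsilon_k/\mu$ holds throughout. Each further iteration therefore multiplies $U_k$ by at most a constant less than 1. By (3.9), $U_k\le\alpha_k$ beyond some deterministic index. Apply Lemma 3.5 with $M=1$.

(iii) By (3.1), Lemma 2.3 applies at every iteration, with $u=-w/|w|$ and $\sigma=\rho/2$. Choose $j$ with $\theta^j\nu_1<\sigma$. As long as all $g^i$ have had norm at least $\sigma$, at most $j$ reductions have occurred, and $\epsilon_k\ge\mu^j\epsilon_1$. With $p,C$ from Lemma 2.3, choose $k_0$ so that $C\sum_{k>k_0}\alpha_k\le\mu^j\epsilon_1/2$. Then $|g^k|\ge\sigma$ for all $k$ with probability at least $p^{k_0}/2$. On this event there are finitely many reductions, and Lemma 2.4 gives $f(x^k)\to-\infty$ almost surely. $\square$

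*Remark 3.8.* The function (1.1) satisfies the hypotheses of [Kiw09, Theorem 3.8], so that theorem is false as stated. The gap is in the use of [Kiw09, Lemma 3.7]. That lemma argues that, along a subsequence, all $m$ estimates are sometimes close to their means. This is true for a subsequence chosen before the corresponding samples are drawn. The theorem, however, applies it to iterations selected because $g^k$ is small. In our example the means lie in the plane (3.1), so $g^k$ can be close to zero only when some estimate is inaccurate.

## 4. Modifications

We now modify the objective and the mollifier sequence, in order to locate the rate at which the convergence theorem becomes true.

### 4.1. Bounded level sets

With $f$ as in (1.1), let

$$
F_R(x):=\max\{f(x),\ |x|_\infty-R\}.
$$

This function is convex and piecewise linear, and has bounded level sets. It equals $f$ on any given bounded set once $R$ is large. It shows that [Kiw09, Theorem 3.9], which assumes a bounded level set, fails as well.

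**Corollary 4.1.** *Fix $x^1$ and parameters as in Theorem 3.7(i). The probability that Algorithm 2.1, applied to $F_R$, converges to a point that does not minimize $F_R$ tends to 1 as $R\to\infty$.*

*Proof.* Let $\eta>0$. By Theorem 3.7(i) and $t^k_{\rm ini}\le1/\tau$, there is a closed ball that, with probability at least $1-\eta$, contains all points at which the run on $f$ evaluates $f$. For large $R$, $F_R=f$ on a neighborhood of this ball. On this event, the runs on $f$ and $F_R$ driven by the same random numbers coincide. Almost surely their limit $\bar x$ exists, and $0\notin\partial f(\bar x)=\partial F_R(\bar x)$. $\square$

### 4.2. Geometrically decreasing mollifier parameters

The radius can shrink as fast as $\mu^k$. It suffices to match this rate, and subexponential factors may be ignored.

**Theorem 4.2.** *Let $f:\mathbb R^n\to\mathbb R$ be convex with bounded level sets, and suppose $\limsup_k\alpha_k^{1/k}\le\mu$. For any choice of initial steps, with probability 1 Algorithm 2.1 has $\epsilon_k\downarrow0$, $\nu_k\downarrow0$ and $f(x^k)\to\min f$. In particular, every cluster point is then a minimizer.*

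*Proof.* By Lemma 2.4 there are almost surely infinitely many reductions. Fix $\eta>0$, and let $E$ be the event that $f(x^k)\ge\min f+\eta$ for all $k$. It suffices to show that $\mathbb P(E)=0$.

Let $x^*$ be a minimizer, and let $X:=\{x:\min f+\eta\le f(x)\le f(x^1)\}$. Let $L>0$ bound the subgradients on $X+B(0,1)$, and put $\delta:=\min\{1,\eta/(4L)\}$. For $x\in X$, $y\in B(x,\delta)$ and $v\in\partial f(y)$,

$$
\langle v,x-x^*\rangle\ge f(y)-f(x^*)-L\delta\ge\eta/2 .
$$

Since $X$ is bounded, Lemma 2.3 applies with fixed constants $L,\sigma$ whenever $x^k\in X$ and $\epsilon_k+\sqrt n\alpha_k\le\delta$. Almost surely on $E$, these conditions and $\nu_k<\sigma$ hold for all large $k$. Then

$$
\mathbb P_k(\text{reduction})\le\min\{1-p,\ C\alpha_k/\epsilon_k\}.
$$

By the first bound and the observation after (2.3), eventually at most $(1-p/2)k$ of the first $k$ iterations are reductions. Hence $\epsilon_k\ge\epsilon_1\mu^{(1-p/2)k}$ for large $k$. Also $\alpha_k\le\mu^{(1-p/4)k}$ for large $k$, so $\sum_k\alpha_k/\epsilon_k<\infty$. By the second bound and the conditional Borel–Cantelli lemma, there are almost surely only finitely many reductions on $E$. Thus $\mathbb P(E)=0$. $\square$

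### 4.3. Sharpness of the geometric rate

The number $\mu$ in Theorem 4.2 cannot be increased, however the initial steps are chosen.

**Theorem 4.3.** *Suppose $\liminf_k\alpha_k^{1/k}>\bar\mu>\mu$, and take $\rho=\beta/32$. There is $m_0$, depending only on $\beta,\mu,\bar\mu$, such that the following holds for $m\ge m_0$, all sufficiently large $R$, and any choice of initial steps. The point $x^1=0$ does not minimize $F_R$, but with positive probability Algorithm 2.1 applied to $F_R$ has $x^k=0$ for all $k$, while $\epsilon_k\downarrow0$ and $\nu_k\downarrow0$.*

*Proof.* Take $R$ so large that $F_R=f$ on $B(0,\epsilon_1+1)$. Then $0$ is not a minimizer, and the estimates for $F_R$ and $f$ agree as long as $x^k=0$. Choose $\eta\in(0,1/2)$ with $\mu^{1-2\eta}\le\bar\mu$. With $p_0$ from Lemma 3.3, choose $m_0\ge4$ so that $3(1-p_0)^{m_0}\le\eta$.

Suppose $x^k=0$ and $\epsilon_k\le\alpha_k/25$. By Lemma 3.3, a reduction has conditional probability at least $1-\eta$. If Step 3 is reached instead, Lemma 3.2(ii) gives $d^k_1\le0$. Hence, for every $t>0$,

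$$
F_R(td^k)\ge f(td^k)=H(td^k)-8\rho t\,d^k_1\ge0=F_R(0).
$$

No step of any length is accepted, so $x^{k+1}=0$ in both cases.

There is $a>0$ with $\alpha_k\ge a\bar\mu^k$ for all $k$. Let $J:=J(\eta)$, and choose $k_0$ so that $\epsilon_1\mu^{k_0-J}\le a\bar\mu^{k_0+1}/25$. By Lemma 3.3, the first $k_0$ iterations are all reductions with positive probability. Given this, apply (2.3) to the reduction events from iteration $k_0+1$ on. On the event in (2.3), induction on $j$ shows that $x^{k_0+1+j}=0$ and

$$
\epsilon_{k_0+1+j}\le\epsilon_1\mu^{k_0+(1-2\eta)j-J}\le\epsilon_1\mu^{k_0-J}\bar\mu^{\,j}\le\alpha_{k_0+1+j}/25
$$

for all $j\ge0$. This event has conditional probability at least $1/2$. $\square$

*Remark 4.4.* Theorem 4.3 shows that $\mu$ is the best rate valid for all sample sizes. It does not determine the best rate for a fixed $m$. Our example uses the exact equalities $a^3_1=a^4_1=0$, and we do not claim that it is stable under linear perturbations of $f$. The fixed-radius case $\mu=1$ is not considered here.

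## References

[AsO20] A. Asl and M. L. Overton, *Analysis of the gradient method with an Armijo–Wolfe line search on a class of nonsmooth convex functions*, Optim. Methods Softw., 35 (2020), pp. 223–242; arXiv:1711.08517.

[BCLOS20] J. V. Burke, F. E. Curtis, A. S. Lewis, M. L. Overton, and L. E. A. Simões, *Gradient sampling methods for nonsmooth optimization*, in Numerical Nonsmooth Optimization, Springer, Cham, 2020; arXiv:1804.11003.

[BLO05] J. V. Burke, A. S. Lewis, and M. L. Overton, *A robust gradient sampling algorithm for nonsmooth, nonconvex optimization*, SIAM J. Optim., 15 (2005), pp. 751–779.

[Gup77] A. M. Gupal, *On a minimization method for almost-differentiable functions*, Cybernetics, 13 (1977), pp. 115–117.

[HaN13] W. Hare and J. Nutini, *A derivative-free approximate gradient sampling algorithm for finite minimax problems*, Comput. Optim. Appl., 56 (2013), pp. 1–38.

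[HuZ26] C. Huang and Z. Zhang, *Non-convergence analysis of probabilistic direct search*, arXiv:2606.01320, 2026.

[Kiw07] K. C. Kiwiel, *Convergence of the gradient sampling algorithm for nonsmooth nonconvex optimization*, SIAM J. Optim., 18 (2007), pp. 379–388.

[Kiw09] K. C. Kiwiel, *A nonderivative version of the gradient sampling algorithm for nonsmooth nonconvex optimization*, Research Report RB/35/2009, Systems Research Institute, Warsaw, 2009. Journal version: SIAM J. Optim., 20 (2010), pp. 1983–1994. Statements are cited from the report.

[LSV18] Y. T. Lee, A. Sidford, and S. S. Vempala, *Efficient convex optimization with membership oracles*, in Proceedings of the 31st Conference on Learning Theory, 2018; arXiv:1706.07357.

[Roc70] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, Princeton, NJ, 1970.

[Wil91] D. Williams, *Probability with Martingales*, Cambridge University Press, Cambridge, 1991.
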